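# Empirical Value Learning without Inherent Bellman Error at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm with random basis functions for discounted Markov decision processes (MDPs) on continuous state spaces. Its error is controlled by the smallest Bellman residual in the approximating class. This quantity never exceeds the inherent Bellman error, and it vanishes when the class contains the optimal value function. Under a concentrability condition, and for each fixed $p\ge2$, the algorithm attains an $\mathcal L_p$ guarantee in polynomial time with $\tilde O(|\mathbb A|\,\varepsilon^{-\max\{4,p\}})$ simulator calls in any dimension. A lower bound shows that this dependence on the accuracy and on the number of actions is optimal up to logarithms. The $\mathcal L_2$ theorem of Haskell, Jain, Sharma and Yu uses order $\varepsilon^{-8}$ calls and incurs the inherent Bellman error.

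## I. Introduction

Approximate dynamic programming on a continuous state space usually alternates between a simulated Bellman update and a function fit. Haskell, Jain, Sharma and Yu [1] do the fit with randomly drawn basis functions, and call the method empirical value learning (EVL). Their main theorem bounds its $\mathcal L_2$ error by a multiple of $d_2+\varepsilon$, where $d_2$ is the inherent Bellman error of the function class. This result has two limitations. First, each iteration takes $\tilde O(\varepsilon^{-6})$ states and $\tilde O(\varepsilon^{-2})$ next states per state and action. Second, $d_2$ is small only if the class is nearly closed under the Bellman operator. It can grow as the class grows, and EVL can fail even when the class contains the optimal value function.

In this paper we remove both limitations. We replace the inherent Bellman error by the residual of the best single function in the class, at the price of a factor that depends only on the discount. We also reduce the exponent from 8 to 4, and show that 4 is the optimal dimension-free exponent for $2\le p\le4$. For $p>4$ the optimal exponent is $p$.

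Earlier work falls into three groups. Fitted iterations go back to [2] and earlier, and their guarantees require approximate closure under the Bellman operator. The closest in rate is that of Long, Han and E [3]. They obtain a dimension-free $n^{-1/4}$ policy bound for finite-horizon fitted Q-iteration with kernels or two-layer networks, and observe that this is close to the statistical limit. Kernel-dependent rates are given in [4] when the transition law lies in the kernel's Hilbert space.

A second group avoids closure by searching the class, as in the tournament of [5] and the first algorithm of [6]. These searches are not known to be efficient. The efficient algorithm of [6], which also handles exploration, needs pushforward coverability together with either an action gap or realizability of all policies. Direct minimization of the Bellman residual is nonconvex, and its stationary points are studied in [7].

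The third group is approximate linear programming [8], with its smoothed [9], kernel [10] and random-basis [11] versions. These methods are convex and need no closure. Their guarantees are in $\mathcal L_1$, and in general an $\mathcal L_1$ bound yields only its $p$th root in $\mathcal L_p$.

Our algorithm combines several known ideas. Where the current function exceeds its Bellman update, we take Baird's residual-gradient step [12]. This side of the residual is convex, which is the fact behind [8], [9]. Where the function is too low, we take a temporal-difference step at a state visited by its greedy policy. This step is analyzed by an on-policy inequality in the spirit of [13], and it resembles the policy-guided choice of weights discussed in [8], [11]. Random bases come from [14], and our potential argument is that of the perceptron [15]. The accuracy of each step is random, as in randomized multilevel Monte Carlo [16].

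The main contribution is to show that switching between the two steps by the *sign* of the residual gives a global $\mathcal L_p$ guarantee at the optimal sample exponent. To our knowledge, no earlier polynomial-time method has such a guarantee without a closure assumption.

Section II sets up the model, and Section III states the algorithms and theorems. Section IV proves the upper bounds. Section V gives two examples. The appendix contains supporting arguments and the lower bound.

## II. Preliminaries

Let $(\mathbb S,\mathbb A,Q,c,\gamma)$ be an MDP with compact $\mathbb S\subset\mathbb R^d$, finite $\mathbb A$, and a known measurable cost with $|c|\le c_{\max}$. Put $H=1/(1-\gamma)$ and $v_{\max}=Hc_{\max}$. A *simulator call* returns an independent draw from $Q(\cdot\,|\,s,a)$ at a chosen pair $(s,a)$.

Write $Q_af(s)=\int f\,dQ(\cdot\,|\,s,a)$ and $Tf=\min_a\{c(\cdot,a)+\gamma Q_af\}$. The fixed point of $T$ is $v^*$, and $\pi^*$ is an optimal policy. For a stationary, possibly randomized policy $\pi$, let $Q^\pi$, $T^\pi$ and $v^\pi$ be its kernel, Bellman operator and value function.

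Errors are measured under a distribution $\rho$, and states are sampled from a distribution $\mu$. We assume that we can draw from both. We use only part (ii) of Assumption 1 in [1].

**Assumption 1.** For every $m\ge0$ and all deterministic policies $\pi_1,\dots,\pi_m$, we have $\rho Q^{\pi_1}\cdots Q^{\pi_m}\le c_{\rho,\mu}(m)\,\mu$. Moreover, $\sum_{m\ge0}\gamma^mc_{\rho,\mu}(m)\le C_{\rho,\mu}$ for a known finite constant $C_{\rho,\mu}$.

The same bounds hold for randomized policies. Indeed, by backward induction, deterministic policies maximize the probability of being in a given set at time $m$. Define

$$\kappa_p=H^{1-1/p}C_{\rho,\mu}^{1/p}.$$

Since $c_{\rho,\mu}(m)\ge1$, we have $\kappa_p\ge H$.

Let $\nu$ be a distribution on a Borel subset $\Theta$ of a Euclidean space, and let $\phi(s;\theta)$ be measurable with $|\phi|\le1$. The function class is that of [1]:

$$\mathcal F=\Big\{\int w(\theta)\phi(\cdot;\theta)\,\nu(d\theta):\ |w|\le C\Big\}.$$

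By *Fourier features* we mean $\phi(s;\omega,b)=\cos(\omega^\top s+b)$ with independent $\omega\sim N(0,I)$ and $b\sim\mathrm{Unif}[-\pi,\pi]$.

The inherent Bellman error and the best Bellman residual are

$$d_p=\sup_{g\in\mathcal F}\inf_{f\in\mathcal F}\|f-Tg\|_{p,\mu},\qquad \beta_p=\inf_{f\in\mathcal F}\|f-Tf\|_{p,\mu}.$$

Appendix A shows that

$$\beta_p\le d_p\qquad\text{and}\qquad\beta_p\le2\inf_{f\in\mathcal F}\|f-v^*\|_\infty.\tag{1}$$

If also $Q(\cdot\,|\,s,a)\le C_\mu\,\mu$ for all $(s,a)$, as assumed in [1], then

$$\beta_p\le(1+C_\mu^{1/p})\inf_{f\in\mathcal F}\|f-v^*\|_{p,\mu}.\tag{2}$$

For Fourier features, the right side of (2) tends to zero as $C\to\infty$, with no smoothness assumption on the MDP.

## III. The Algorithms and Main Results

Let $B=v_{\max}+2C$. If $|f|,|g|\le C$, then $|Tf-g|$, $|v^*-g|$ and $|f-g|$ are all at most $B$. Fix $p\ge2$, $\varepsilon\in(0,B/2]$ and $\delta\in(0,1)$. Denote

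$$L=\lceil H\log(B/\varepsilon)\rceil,\qquad\delta'=\frac{\delta}{3L+6},\qquad K=\Big\lceil\Big(\frac B\varepsilon\Big)^p\log\frac3{\delta'}\Big\rceil,\qquad q=(80\kappa_p)^{-p},$$

$$J=\Big\lceil\frac{576\,C^2}{\varepsilon^2}\Big(p+\log\frac{|\mathbb A|+1}{\delta'}\Big)\Big\rceil,\qquad M(\tau)=\Big\lceil\frac{8B^2}{\tau^2}\log\frac{8|\mathbb A|K}{\delta'}\Big\rceil.$$

The notation $\tilde O$ hides factors polynomial in $p$ and in the logarithms of $B/\varepsilon$, $|\mathbb A|$, $H$ and $1/\delta$. Both algorithms use the following three components.

*Random basis.* Draw $\theta_1,\dots,\theta_J$ independently from $\nu$, once, and put $\Phi(s)=(\phi(s;\theta_j))_{j\le J}$. Give $\mathbb R^J$ the inner product $\langle\alpha,\alpha'\rangle=J^{-1}\sum_j\alpha_j\alpha_j'$, so that $\|\Phi(s)\|\le1$. Let $\widehat{\mathcal F}$ be the set of functions $\langle\alpha,\Phi(\cdot)\rangle$ with $\alpha\in[-C,C]^J$.

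*Empirical backup.* A backup of $f$ at $s$ with accuracy $\tau$ draws $M(\tau)$ fresh next states for each action. Let $\widehat Q_a$ denote the average over the draws for action $a$. The backup returns

$$\widehat Tf(s)=\min_a\{c(s,a)+\gamma\widehat Q_af\}$$

and the first minimizer $\hat a$. The law of $\hat a$ defines a randomized policy $\pi(f,\tau)$.

*Thresholded step.* A threshold $\tau\in[\varepsilon,B]$ is drawn from the law

$$\Pr\{\tau\le t\}=(t/B)^{p-2},\qquad\varepsilon\le t\le B.$$

For $p=2$ this means $\tau=\varepsilon$. Write $[x]_\tau=x\mathbf 1\{x\ge\tau\}$. Given a threshold $\tau_k$, an estimated residual $\hat z_k$ and a direction $\xi_k$, the step is

$$h_k=[\hat z_k]_{\tau_k},\qquad\alpha_{k+1}=\operatorname{clip}(\alpha_k+h_k\xi_k/8),\tag{3}$$

where each coordinate is clipped to $[-C,C]$. A *run* consists of $K$ such steps from $\alpha_1=0$. We write $f_k=\langle\alpha_k,\Phi(\cdot)\rangle$.

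### A. Value Learning with Signed Steps

> **Algorithm 1 (signed-step EVL).** For $k=1,\dots,K$:
>
> 1. Draw $\tau_k$. Choose an *up step* with probability $q$, and a *down step* otherwise.
> 2. For a down step, draw $s_k\sim\mu$ and back up $f_k$ at $s_k$ with accuracy $\tau_k$. Set $\hat z_k=f_k(s_k)-\widehat Tf_k(s_k)$ and $\xi_k=\gamma\widehat Q_{\hat a}\Phi-\Phi(s_k)$.
> 3. For an up step, draw $t\ge0$ with probability $(1-\gamma)\gamma^t$. Start from $\rho$ and simulate $\pi(f_k,\tau_k)$ for $t$ transitions, ending at $s_k$. Back up $f_k$ at $s_k$ with accuracy $\tau_k$. Set $\hat z_k=\widehat Tf_k(s_k)-f_k(s_k)$ and $\xi_k=\Phi(s_k)$.
> 4. Apply (3).
>
> Output $\bar v=K^{-1}\sum_{k=1}^Kf_k$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*

$$\|\bar v-v^*\|_{p,\rho}\le1615\,H^{1-1/p}\kappa_p\,(\beta_p+\varepsilon).$$

*For $p=2$, on the same event, the policies $\pi_k=\pi(f_k,\varepsilon)$ satisfy*

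$$\frac1K\sum_k\|v^{\pi_k}-v^*\|_{2,\rho}\le600\,H\kappa_2(\beta_2+\varepsilon).$$

*The expected number of simulator calls is $\tilde O\big(|\mathbb A|(B/\varepsilon)^{\max\{4,p\}}\big)$. There are $O(J)$ feature evaluations and arithmetic operations per call.*

*Remarks.*

1. If $v^*\in\mathcal F$, then $\beta_p=0$, however large $d_p$ is. Enlarging the class can only decrease $\beta_p$.
2. By (2), Fourier features with large enough $C$ reach any accuracy on any MDP satisfying the assumptions of [1].
3. The error and sample bounds also hold for the ball of radius $C$ in a reproducing kernel Hilbert space with kernel $\mathsf k(s,s)\le1$. Take $\Phi(s)=\mathsf k(s,\cdot)$ and replace clipping by projection onto the ball. The proof is the same, without Lemma 4.

### B. Combination with Fitted Iteration

The bound of [1, Theorem 1] has order $\kappa_2(d_2+\varepsilon)$, so Theorem 1 trades a smaller approximation error for an extra factor $H^{1-1/p}$. The next algorithm attains the better of the two bounds without knowing $d_p$ or $\beta_p$.

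> **Algorithm 2.**
>
> 1. Compute $\bar v$ by Algorithm 1, and set $u_0=0$.
> 2. For $i=1,\dots,L$, perform one run as follows. In step $k$, draw $\tau_k$ and $s_k\sim\mu$, and back up $u_{i-1}$ at $s_k$ with accuracy $\tau_k$. With $x_k=\widehat Tu_{i-1}(s_k)-f_k(s_k)$, use $\hat z_k=|x_k|$ and $\xi_k=\operatorname{sign}(x_k)\Phi(s_k)$. After the run, set $u_i=K^{-1}\sum_kf_k$ and $S_i=B^{p-2}K^{-1}\sum_kh_k^2$.
> 3. Set $\hat d=\varepsilon+\max_iS_i^{1/p}$. Let $\widehat D$ be the empirical $\mathcal L_p$ norm of $\bar v-u_L$ on $K$ fresh draws from $\rho$.
> 4. Output $\hat v=\bar v$ if $\widehat D\le20\kappa_p\hat d$, and $\hat v=u_L$ otherwise.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$,*

$$\|\hat v-v^*\|_{p,\rho}\le\kappa_p\min\big\{260\,(d_p+\varepsilon),\ 1615\,H^{1-1/p}(\beta_p+\varepsilon)\big\}.$$

*The expected total number of simulator calls is $\tilde O\big(H|\mathbb A|(B/\varepsilon)^{\max\{4,p\}}\big)$, with $O(J)$ work per call.*

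For $p=2$, the first term recovers the conclusion of [1, Theorem 1] up to an absolute constant, with exponent 4 in place of 8. We have not optimized the constants.

### C. Optimality of the Exponent

**Theorem 3.** *Let $p\ge1$, $|\mathbb A|\ge2$ and $0<\varepsilon\le10^{-5}$. Take Fourier features and $C=1$. In some dimension there is a family of MDPs, differing only in $Q$, with*

$$\gamma=c_{\max}=1/32,\qquad\rho=\mu,\qquad C_\mu=4,\qquad C_{\rho,\mu}=2,\qquad T\mathcal F\subset\mathcal F,$$

*that has the following property. Suppose an algorithm returns $\hat v$ with $\|\hat v-v^*\|_{p,\rho}\le\varepsilon$ with probability at least $9/10$ on every member. Then on some member its expected number of simulator calls is at least*

$$|\mathbb A|\,(10^{-5}/\varepsilon)^{\max\{4,p\}}.$$

Thus the exponent cannot be improved uniformly in the dimension, even with zero inherent Bellman error, adaptive queries and unlimited computation. The proof is in Appendix C.

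## IV. Analysis in a Potential Framework

We track the squared distance from $\alpha_k$ to the coefficients of a good comparison function. A down step reduces this distance, apart from a loss due to the comparison function's own residual. An up step can increase it at states where $Tf_k$ overshoots $v^*$. However, overshoot is caused by the excess $(f_k-Tf_k)_+$ at later states, and the down steps make progress on exactly this excess. When up steps are rare enough, their losses are therefore absorbed.

We first record four tools. The law of $\tau$ gives

$$x^p-\varepsilon^p\le B^{p-2}\,\mathbb E[x]_\tau^2\le x^p\qquad(0\le x\le B),\tag{4}$$

and the upper bound holds for all $x\ge0$. Here $\mathbb E[x]_\tau^2$ denotes the expectation of the square.

If $|g|\le C$ and $g$ is fixed before a backup, Hoeffding's inequality gives

$$\Pr\Big\{\max_a|\widehat Q_ag-Q_ag(s)|>\tau/4\Big\}\le\frac{\delta'}{4K}.\tag{5}$$

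The action $\hat a$ is suboptimal for $f$ by at most $2\max_a|\widehat Q_af-Q_af(s)|\le2B$. Since $K\ge B/\varepsilon$, it follows that

$$T^{\pi(f,\tau)}f\le Tf+\frac\tau2+\frac{B}{2K}\le Tf+\tau.\tag{6}$$

Let $\mathbb E_k$ denote expectation given everything before step $k$. For adapted $X_k\in[0,R]$, each of the inequalities

$$\sum_kX_k\le2\sum_k\mathbb E_kX_k+R\log\frac1{\delta'},\qquad\sum_k\mathbb E_kX_k\le2\sum_kX_k+2R\log\frac1{\delta'}\tag{7}$$

fails with probability at most $\delta'$. To see this, use $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$ on $[0,1]$, and apply Markov's inequality to the resulting exponential supermartingales.

Finally, let $\mathcal N(g)=\big\|\max\{|g|,\max_a|Q_ag|\}\big\|_{p,\mu}$. Both $\|f-g\|_{p,\mu}$ and $\|Tf-Tg\|_{p,\mu}$ are at most $\mathcal N(f-g)$.

**Lemma 4.** *With probability at least $1-\delta'$, the Hausdorff distance between $\mathcal F$ and $\widehat{\mathcal F}$ in the seminorm $\mathcal N$ is at most $\varepsilon/2$.*

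The proof is in Appendix B. From now on we condition on a basis with this property.

### A. Convergence Analysis of One Run

For a sequence $X=(X_k)$, write $\mathcal E(X)=B^{p-2}K^{-1}\sum_k\mathbb E_kX_k$.

**Lemma 5.** *Fix $\alpha^\circ\in[-C,C]^J$ before a run, and put $Y_k=\langle\xi_k,\alpha^\circ-\alpha_k\rangle$. Let $z_k\le B$ and $e_k,n_k\in[0,B]$ be adapted. Define*

$$y_k=[\tfrac45z_k]_{\tau_k},\qquad S=B^{p-2}K^{-1}\sum_kh_k(h_k+e_k).$$

*Let $\Omega_0$ be an event on which, for every $k$, we have $|\hat z_k-z_k|\le\tau_k/4$ and*

$$Y_k-\tfrac1{16}h_k\|\xi_k\|^2\ge\tfrac12h_k+\tfrac14e_k-n_k\quad\text{whenever }h_k>0.\tag{8}$$

*Then on $\Omega_0$, outside an event of probability at most $2\delta'$,*

$$S\le\tfrac12\mathcal E\big([4n]_\tau^2\big)+4\varepsilon^p,\qquad\mathcal E\big(y(y+e)\big)\le2S+4\varepsilon^p.\tag{9}$$

*Proof.* Clipping is the projection onto a convex set containing $\alpha^\circ$. Hence

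$$\|\alpha_{k+1}-\alpha^\circ\|^2\le\|\alpha_k-\alpha^\circ\|^2-\tfrac14h_k\big(Y_k-\tfrac1{16}h_k\|\xi_k\|^2\big).$$

Sum over $k$ and use (8) and $\|\alpha^\circ\|\le C$. This gives

$$\sum_kh_k\big(\tfrac12h_k+\tfrac14e_k-n_k\big)\le4C^2\le B^2.$$

The quantity $h_kn_k-h_k^2/4$ is at most $n_k^2$, and it is positive only if $4n_k>h_k\ge\tau_k$. It is therefore at most $[4n_k]_{\tau_k}^2/16$. Thus

$$\sum_kh_k(h_k+e_k)\le4B^2+\tfrac14\sum_k[4n_k]_{\tau_k}^2.$$

Apply the first inequality in (7) with $R=4B^2$, and use $B^p\log(3/\delta')\le K\varepsilon^p$. This proves the first claim.

If $\frac45z_k\ge\tau_k$, then $\hat z_k\ge z_k-\tau_k/4\ge\frac45z_k$. So $y_k\le h_k$ on $\Omega_0$. The second inequality in (7), applied to $y_k(y_k+e_k)\le2B^2$, proves the second claim. ∎

### B. Error Propagation

For a policy $\pi$, define its resolvent and its occupancy distribution by

$$R^\pi=\sum_{j\ge0}(\gamma Q^\pi)^j,\qquad\sigma^\pi=H^{-1}\rho R^\pi.$$

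An up step samples its state from $\sigma^{\pi(f_k,\tau_k)}$. This law depends on the threshold. We handle the dependence by the truncation used in the proof of the Marcinkiewicz interpolation theorem.

**Lemma 6.** *Let $g\ge0$ be bounded, let $\pi$ be a policy, and let $(\pi_\tau)$ be a measurable family of policies. Then*

$$\|R^\pi g\|_{p,\rho}\le\kappa_p\|g\|_{p,\mu},\tag{10}$$

$$B^{p-2}\,\mathbb E_\tau\int[R^\pi g]_\tau^2\,d\sigma^{\pi_\tau}\le\big(4\kappa_p\|g\|_{p,\mu}\big)^p.\tag{11}$$

*Proof.* Jensen's inequality gives $(R^\pi g)^p\le H^{p-1}\sum_j\gamma^j(Q^\pi)^jg^p$. Integrating against $\rho$ proves (10).

Since $\sum_j\gamma^{j/2}\le2H$, the Cauchy–Schwarz inequality gives $(R^\pi u)^2\le2H\sum_j\gamma^{3j/2}(Q^\pi)^ju^2$ for bounded $u$. So, for every policy $\pi'$,

$$\int(R^\pi u)^2d\sigma^{\pi'}\le2\sum_j\gamma^{j/2}\sum_t\gamma^{t+j}c_{\rho,\mu}(t+j)\,\|u\|_{2,\mu}^2\le4HC_{\rho,\mu}\|u\|_{2,\mu}^2.$$

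Take $u=[2Hg]_\tau$. Then $g\le(\tau+u)/(2H)$, so $R^\pi g\le\tau/2+R^\pi u/(2H)$. This implies $[R^\pi g]_\tau\le R^\pi u/H$. Therefore

$$\int[R^\pi g]_\tau^2\,d\sigma^{\pi_\tau}\le\frac{4C_{\rho,\mu}}H\int[2Hg]_\tau^2\,d\mu.$$

By (4), the left side of (11) is at most $4\cdot2^p\kappa_p^p\|g\|_{p,\mu}^p$. Since $4\le2^p$, (11) follows. ∎

The next lemma shows that up steps make progress whenever $f$ is far below $v^*$.

**Lemma 7.** *Let $|f|\le C$. Put $e=(v^*-f)_+$, $y_\tau=[\frac45(Tf-f)]_\tau$, and*

$$U(f)=B^{p-2}\,\mathbb E_\tau\int y_\tau(y_\tau+e)\,d\sigma^{\pi(f,\tau)}.$$

*Then $\|e\|_{p,\rho}^p\le(5H)^p\big(\varepsilon^p+U(f)/(2H)\big)$.*

*Proof.* Fix $\tau$, and write $\pi=\pi(f,\tau)$ and $\sigma=\sigma^\pi$. We have $Tf-f\le\frac54(y_\tau+\tau)$. By (6),

$$T^\pi f-f\le\tfrac54y_\tau+\tfrac94\tau.\tag{12}$$

Since $v^*\le T^\pi v^*$, it follows that

$$v^*-f\le\gamma Q^\pi(v^*-f)+\tfrac54y_\tau+\tfrac94\tau.$$

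Hence $w=(v^*-f-\frac52H\tau)_+$ satisfies $w\le\gamma Q^\pi w+\frac54y_\tau$. Multiply by $w$ and use $w\le e$ to get

$$w^2\le\tfrac12w^2+\tfrac\gamma2Q^\pi w^2+\tfrac54y_\tau e.$$

Integrate against $\sigma$, using $\gamma\sigma Q^\pi=\sigma-\rho/H$. The terms $\int w^2d\sigma$ cancel, leaving

$$\int w^2\,d\rho\le\tfrac52H\int y_\tau e\,d\sigma.$$

Where $e\ge5H\tau$ we have $w\ge e/2$. Thus $w\ge\frac52H\,[e/(5H)]_\tau$ everywhere, and

$$\int[e/(5H)]_\tau^2\,d\rho\le\frac1{2H}\int y_\tau e\,d\sigma.$$

Take expectations over $\tau$ and apply the lower bound in (4). ∎

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\lambda=\beta_p+\varepsilon$. By Lemma 4 and compactness of $[-C,C]^J$, there is $f^\circ=\langle\alpha^\circ,\Phi\rangle\in\widehat{\mathcal F}$ whose residual $r^\circ=|Tf^\circ-f^\circ|$ satisfies $\|r^\circ\|_{p,\mu}\le\lambda$. Let $\pi^\circ$ be greedy for $f^\circ$, and put $g_k=(f_k-Tf_k)_+$.

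We have the inequalities

$$f_k\le Tf_k+g_k,\qquad Tf_k-v^*\le\gamma Q^{\pi^*}(f_k-v^*),\qquad v^*-f^\circ\le r^\circ+\gamma Q^{\pi^\circ}(v^*-f^\circ).$$

Iterating them gives

$$\max\{f_k,Tf_k\}-v^*\le R^{\pi^*}g_k,\qquad v^*-f^\circ\le R^{\pi^\circ}r^\circ.\tag{13}$$

Let $\Omega_0$ be the event that, for every $k$, the backup at $s_k$ estimates all $Q_af_k(s_k)$ and $Q_af^\circ(s_k)$ to within $\tau_k/4$. By (5), $\Pr(\Omega_0)\ge1-\delta'$. We check the hypotheses of Lemma 5 on $\Omega_0$. With the choices of $z_k$ below, $|\hat z_k-z_k|\le\tau_k/4$ is immediate.

*Down steps.* Take $z_k=(f_k-Tf_k)(s_k)$, $e_k=0$ and $n_k=r^\circ(s_k)$. If $h_k>0$, then $h_k=\hat z_k\ge\tau_k$, and

$$Y_k=\hat z_k+\big(c(s_k,\hat a)+\gamma\widehat Q_{\hat a}f^\circ-f^\circ(s_k)\big)\ge h_k-\tau_k/4-n_k\ge\tfrac34h_k-n_k.$$

Since $\|\xi_k\|\le2$, (8) holds.

*Up steps.* Take

$$z_k=(Tf_k-f_k)(s_k),\qquad e_k=(v^*-f_k)_+(s_k),\qquad n_k=\big(\max\{Tf_k,v^*\}-f^\circ\big)_+(s_k).$$

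If $h_k>0$, then $z_k\ge\frac34h_k>0$. Therefore

$$Y_k=(f^\circ-f_k)(s_k)\ge\max\{z_k,e_k\}-n_k\ge\tfrac34z_k+\tfrac14e_k-n_k\ge\tfrac9{16}h_k+\tfrac14e_k-n_k.$$

Since $\|\xi_k\|\le1$, (8) holds again.

*Balancing the two kinds of step.* Lemma 5 gives

$$\mathcal E\big(y(y+e)\big)\le\mathcal E\big([4n]_\tau^2\big)+12\varepsilon^p.\tag{14}$$

Let $G=K^{-1}\sum_k\|g_k\|_{p,\mu}^p$ and $\bar U=K^{-1}\sum_kU(f_k)$. By (4), the left side of (14) is at least

$$(1-q)(4/5)^pG-\varepsilon^p+q\bar U.$$

On the right side, down steps contribute at most $(4\lambda)^p$ by (4). In an up step, (13) gives $n_k\le(R^{\pi^*}g_k+R^{\pi^\circ}r^\circ)(s_k)$. Hence

$$[4n_k]_{\tau_k}^2\le[8R^{\pi^*}g_k(s_k)]_{\tau_k}^2+[8R^{\pi^\circ}r^\circ(s_k)]_{\tau_k}^2.$$

By (11), up steps contribute at most

$$q(32\kappa_p)^p(G+\lambda^p)=(2/5)^p(G+\lambda^p).$$

Now use $1-q\ge\frac34$, $(2/5)^p\le\frac14(4/5)^p$ and $\varepsilon\le\lambda$. Inequality (14) yields

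$$\tfrac12(4/5)^pG+q\bar U\le(4^p+14)\lambda^p\le2(4\lambda)^p.$$

Consequently,

$$G\le(10\lambda)^p,\qquad\bar U\le2(320\kappa_p\lambda)^p.\tag{15}$$

*Error bounds.* By (13), (10) and Jensen's inequality, the average of $\|(f_k-v^*)_+\|_{p,\rho}$ over $k$ is at most $10\kappa_p\lambda$. By Lemma 7 and (15), the average of $\|(v^*-f_k)_+\|_{p,\rho}$ is at most

$$5H\varepsilon+1600\,H^{1-1/p}\kappa_p\lambda.$$

Since $H\varepsilon\le\kappa_p\lambda$, convexity of the norm proves the bound on $\bar v$. The total failure probability, including Lemma 4, is at most $4\delta'\le\delta$.

For $p=2$ we have $\tau=\varepsilon$. Apply (12) to $f_k$, and let $y$ be the corresponding function $y_\varepsilon$. Then

$$v^{\pi_k}-f_k=R^{\pi_k}(T^{\pi_k}f_k-f_k)\le\tfrac54R^{\pi_k}y+\tfrac94H\varepsilon.$$

Jensen's inequality gives $\|R^{\pi_k}y\|_{2,\rho}^2\le H^2\int y^2\,d\sigma^{\pi_k}\le H^2U(f_k)$. Since $v^{\pi_k}\ge v^*$, the average policy error is at most

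$$\tfrac54H\bar U^{1/2}+\tfrac94H\varepsilon+10\kappa_2\lambda\le600H\kappa_2\lambda.$$

*Cost.* A transition under $\pi(f_k,\tau_k)$ costs one backup and one further, fresh simulator call. An up step has fewer than $H$ transitions on average, and $qH\le1$. So a step costs at most $3|\mathbb A|\,\mathbb EM(\tau)$ calls in expectation. Also,

$$\mathbb E(B/\tau)^2\le1+\int_1^{(B/\varepsilon)^2}x^{1-p/2}\,dx\le1+2(B/\varepsilon)^{(4-p)_+}\log(B/\varepsilon).$$

Multiplying by $K$ gives the stated count. ∎

*Proof of Theorem 2.* Consider run $i$ of Step 2, conditionally on the earlier runs. Since $u_{i-1}\in\widehat{\mathcal F}$, Lemma 4 puts $Tu_{i-1}$ within $\varepsilon/2$ of $T\mathcal F$ in $\mathcal L_{p,\mu}$. By the definition of $d_p$ and a second use of Lemma 4, some $f^\circ\in\widehat{\mathcal F}$ satisfies

$$\|f^\circ-Tu_{i-1}\|_{p,\mu}\le d_p+\varepsilon.$$

Take $z_k=|Tu_{i-1}-f_k|(s_k)$, $e_k=0$ and $n_k=|Tu_{i-1}-f^\circ|(s_k)$. By (5), with probability at least $1-\delta'$ every backup in the run is accurate to within $\tau_k/4$. On that event $Y_k\ge\hat z_k-\tau_k/4-n_k$, so (8) holds. From (9), (4) and convexity,

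$$S_i\le\big(4(d_p+\varepsilon)\big)^p,\qquad(4/5)^p\|u_i-Tu_{i-1}\|_{p,\mu}^p\le2S_i+5\varepsilon^p.$$

When these hold for all $i$, we get $\hat d\le5(d_p+\varepsilon)$ and $\|u_i-Tu_{i-1}\|_{p,\mu}\le\frac54\,5^{1/p}\hat d\le3\hat d$.

We propagate the errors as in [1], [2]. Let the policy $\pi_i'$ maximize $Q_a|u_{i-1}-v^*|$ at each state. Then

$$|u_i-v^*|\le|u_i-Tu_{i-1}|+\gamma Q^{\pi_i'}|u_{i-1}-v^*|.$$

Unroll this recursion and apply Jensen's inequality and Assumption 1 as in (10). Since $\gamma^Lv_{\max}\le\varepsilon$,

$$\|u_L-v^*\|_{p,\rho}\le3\kappa_p\hat d+\varepsilon\le\Delta:=4\kappa_p\hat d\le20\kappa_p(d_p+\varepsilon).$$

Let $D=\|\bar v-u_L\|_{p,\rho}$. By (7) with $R=B^p$, we have $\widehat D\le2D+\varepsilon$ and $D\le2\widehat D+2\varepsilon$, except with probability $2\delta'$. Note that $\varepsilon\le\Delta$.

If $\widehat D\le5\Delta$, the output is $\bar v$, and its error is at most $D+\Delta\le13\Delta$. Otherwise the output is $u_L$ and $D\ge2\Delta$. In that case $\|\bar v-v^*\|_{p,\rho}\ge\Delta\ge\|u_L-v^*\|_{p,\rho}$. In both cases,

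$$\|\hat v-v^*\|_{p,\rho}\le\min\{13\Delta,\ \|\bar v-v^*\|_{p,\rho}\}.$$

Now apply the bound on $\bar v$ from Theorem 1. The failure probabilities sum to at most $(4+3L+2)\delta'=\delta$. Each of the $L+1$ runs satisfies the cost bound proved above. ∎

## V. Examples

We report no simulations. Two exact examples show why the difference between $\beta_p$ and $d_p$ matters.

The first is a version of the counterexample in [17]. Let $\mathbb S=\{1,2\}$ with $\rho=\mu$ uniform, and let a single action send both states to state 2. Use the single feature $\phi(s)=s/2$, with $C=1$ and cost $c=(\phi-\gamma)/2$. Then $v^*=\phi/2\in\mathcal F$, and we may take $C_{\rho,\mu}=2H$.

With exact expectations, EVL maps the coefficient $\alpha$ to

$$\operatorname{clip}\big(\tfrac12+\tfrac{6\gamma}5(\alpha-\tfrac12)\big).$$

For $\gamma>5/6$, the iterates started at zero reach $-1$ and stay there. Algorithm 1 attains any prescribed accuracy, because $\beta_p=0$.

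The second example uses Fourier features on $[0,1]$ with $\mu$ uniform, one action and zero cost. The next state is uniform on the half of the interval that contains the current state. Here $v^*=0$, so $\beta_p=0$.

For $C=1$, every member of $\mathcal F$ is 1-Lipschitz. The weight $w=\cos b$ gives the member $f(s)=\frac12\exp(-s^2/2)$, and $Tf$ has a jump. Thus $d_p>0$. Since $T$ is linear here, $d_p$ is proportional to $C$. So the inherent Bellman error diverges as $C\to\infty$, even though the classes become dense.

## VI. Conclusion

Choosing the update by the sign of the Bellman residual removes the inherent Bellman error from empirical value learning while keeping the computation polynomial. Randomizing the accuracy of the backups gives the optimal dimension-free exponent $\max\{4,p\}$.

Our optimality claim concerns $\varepsilon$ and $|\mathbb A|$. We have not determined the best dependence on $H$ and $C_{\rho,\mu}$, or whether a polynomial-time method must pay the factor $H^{1-1/p}$ in Theorem 1. Particular features in a fixed dimension may also allow faster rates.

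## Appendix

### A. Supplement for Section II

We use Fan's inequality [18]. Let $W$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose $\Psi(w,w')$ is continuous in $w$, concave in $w'$, and zero on the diagonal. Then some $w\in W$ satisfies $\Psi(w,w')\le0$ for all $w'\in W$.

Take $W=\{w\in\mathcal L_2(\nu):|w|\le C\}$ with the weak topology, in which it is compact and metrizable. Let $f_w\in\mathcal F$ be the function with weight $w$. If $w_n\to w$, then $f_{w_n}\to f_w$ pointwise and boundedly. By dominated convergence, $Tf_{w_n}\to Tf_w$ pointwise, and both sequences converge in $\mathcal L_{p,\mu}$. So Fan's inequality applies to

$$\Psi(w,w')=\|f_w-Tf_w\|_{p,\mu}-\|f_{w'}-Tf_w\|_{p,\mu}.$$

It gives a weight $w$ with $\|f_w-Tf_w\|_{p,\mu}\le\inf_{f\in\mathcal F}\|f-Tf_w\|_{p,\mu}\le d_p$.

The rest of (1), and also (2), follow from

$$|f-Tf|\le|f-v^*|+\max_aQ_a|f-v^*|.$$

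For (2), use $Q_a|g|\le(Q_a|g|^p)^{1/p}\le C_\mu^{1/p}\|g\|_{p,\mu}$.

Finally, the union of the classes $\mathcal F$ over all $C$ is a linear space. Suppose that $g\in\mathcal L_{p/(p-1),\mu}$ annihilates it. For Fourier features, this forces $\int g(s)\cos(\omega^\top s+b)\,\mu(ds)=0$ for almost every $(\omega,b)$, and hence for all $(\omega,b)$ by continuity. The Fourier transform of $g\mu$ vanishes, so $g=0$. By the Hahn–Banach theorem, the union is dense in $\mathcal L_{p,\mu}$.

### B. Supplement for Section IV: Function Approximation

*Proof of Lemma 4.* Let $m=|\mathbb A|+1$. Map $g$ to $(g,(Q_ag)_a)$ in the separable reflexive space $E=\mathcal L_p(\mu;\ell_\infty^m)$, where its norm is $\mathcal N(g)$. Let $\psi_\theta$ be the image of $\phi(\cdot;\theta)$. All its coordinates are bounded by one.

The Hausdorff distance between two bounded convex sets is the supremum of the absolute difference of their support functions over the dual unit ball. So the distance in question is

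$$Z=C\sup_{\|\Lambda\|_{E^*}\le1}\Big|\frac1J\sum_j|\Lambda\psi_{\theta_j}|-\mathbb E|\Lambda\psi_\theta|\Big|.$$

Let $\varsigma_j$ be independent random signs. Symmetrization costs a factor of two. By the contraction inequality [19, Theorem 4.12], removing the inner absolute values costs another factor of two. Hence

$$\mathbb EZ\le4C\,\mathbb E\Big\|\frac1J\sum_j\varsigma_j\psi_{\theta_j}\Big\|_E.$$

Put $r=p+\log m$. At each state, Khintchine's inequality bounds the $r$th moment of each of the $m$ coordinates of this average by $(r/J)^{r/2}$. By Jensen's inequality and Fubini's theorem,

$$\mathbb EZ\le4Cm^{1/r}\sqrt{r/J}\le11C\sqrt{r/J}.$$

Changing one $\theta_j$ changes $Z$ by at most $C/J$. By McDiarmid's inequality, with probability at least $1-\delta'$,

$$Z\le11C\sqrt{\frac rJ}+C\sqrt{\frac{\log(1/\delta')}{2J}}\le12C\sqrt{\frac{p+\log(m/\delta')}J}\le\frac\varepsilon2.\qquad∎$$

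### C. The Lower Bound

*Proof of Theorem 3.* Let $\mathbb S$ consist of the standard basis vectors of $\mathbb R^{D+2}$, named $s_1,\dots,s_D,s_+,s_-$. Give mass $1/4$ to each of $s_\pm$ and mass $1/(2D)$ to every other state.

*The function class.* The class $\mathcal F$ is a compact convex subset of $\mathbb R^{D+2}$. Its support function at $x$ is

$$\mathbb E\Big|\sum_ix_i\cos(\omega_i+b)\Big|\ge\mathbb E|\sin b|\;\mathbb E\Big|\sum_ix_i\sin\omega_i\Big|\ge\frac2\pi\,\mathbb E|\sin\omega_1|\,\frac{\|x\|_2}{\sqrt3}\ge\frac{\|x\|_2}8.$$

The first inequality uses the symmetry $\omega\mapsto-\omega$. The second conditions on the signs of the $\sin\omega_i$ and applies the Jensen and Khintchine inequalities. The third uses $\mathbb E|\sin\omega_1|\ge\mathbb E\sin^2\omega_1>0.43$.

So $\mathcal F$ contains the Euclidean ball of radius $1/8$. The weight $\cos b$ gives the constant function $\frac12\exp(-1/2)>1/8$. By symmetry and convexity,

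$$t\mathbf 1+x\in\mathcal F\quad\text{whenever }|t|+\|x\|_2\le1/8.\tag{16}$$

*The MDPs.* The states $s_\pm$ are absorbing with costs $\pm1/32$, and all other costs are zero. Action $a$ sends $s_i$ to $s_-$ with probability $(1+\eta_{ia})/2$, and to $s_+$ otherwise. Here $\eta_{ia}\in[0,\frac12]$ is nonzero for at most one action at each state. We require that $\eta_i=\max_a\eta_{ia}$ satisfy $\sum_i\eta_i^2\le1$. The values $C_\mu=4$ and $C_{\rho,\mu}=2$ are valid, because $c_{\rho,\mu}(0)=1$ and $c_{\rho,\mu}(m)\le4$.

For $f\in\mathcal F$, write $f(s_\pm)=t\pm t'$, so that $|t|+|t'|\le1$. Then

$$Tf(s_i)=\gamma t-\gamma\eta_i(t')_+,\qquad Tf(s_\pm)=\gamma t\pm(1/32+\gamma t').$$

This has the form in (16), because $\gamma|t|+\sqrt3\gamma|t'|+\sqrt2/32<1/8$. Thus $T\mathcal F\subset\mathcal F$. Also $v^*(s_\pm)=\pm1/31$ and $v^*(s_i)=-\chi\eta_i$, where $\chi=1/992$.

*Change of measure.* We may assume that the algorithm's expected number of calls is at most some finite $n$ on every member. Let $N_{ia}$ count its calls at $(s_i,a)$, and put $N_i=\sum_aN_{ia}$.

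Suppose that two members $P,P'$ differ only in that $\eta_{ia}=0$ under $P$ and $\eta_{ia}=\eta\le\frac12$ under $P'$. One call at that pair has relative entropy $-\frac12\log(1-\eta^2)\le\eta^2$. By [20, Lemma 1], for any event $A$ determined by the algorithm's history, the binary relative entropy between $P(A)$ and $P'(A)$ is at most $\eta^2\,\mathbb E_PN_{ia}$. Pinsker's inequality gives

$$|P(A)-P'(A)|\le\sqrt{\eta^2\,\mathbb E_PN_{ia}/2}.\tag{17}$$

*Exponent 4.* Let $D=\lfloor(\chi/(40\varepsilon))^2\rfloor$ and $\eta=D^{-1/2}\le\frac12$. Mark each state $s_i$ independently with probability $1/2$. At each marked state, set $\eta_{ia}=\eta$ for one uniformly chosen action. Set all other $\eta_{ia}$ to zero.

Guess that $s_i$ is marked when $\hat v(s_i)<-\chi\eta/2$. Each wrong guess adds at least $\chi\eta/(4D)\ge10\varepsilon/D$ to the $\mathcal L_1$ error. A successful run therefore makes at most $D/10$ wrong guesses. So the expected fraction of wrong guesses is at most $1/5$.

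Now fix the parameters at all states other than $s_i$, and let $\mathbb E_0$ refer to the case in which $s_i$ is unmarked. By (17) and concavity of the square root, the guess at $s_i$ is wrong with probability at least

$$\tfrac12-\tfrac12\sqrt{\eta^2\,\mathbb E_0N_i/(2|\mathbb A|)}.$$

Average over the other parameters and over $i$. Since $\mathbb E[N_i\mid s_i\text{ unmarked}]\le2\,\mathbb EN_i$ and $\sum_i\mathbb EN_i\le n$, we obtain

$$\tfrac15\ge\tfrac12-\tfrac12\sqrt{\eta^2n/(D|\mathbb A|)}.$$

Hence $n\ge\frac9{25}|\mathbb A|D^2\ge|\mathbb A|(10^{-5}/\varepsilon)^4$.

*Exponent $p$.* Let $D=\lfloor(\chi/(10\varepsilon))^p\rfloor$. Compare the member $P$ in which all $\eta_{ia}=0$ with a member in which a single $\eta_{ia}$ equals $\frac12$. Their optimal value functions are at $\mathcal L_p$ distance $\frac\chi2(2D)^{-1/p}>2\varepsilon$.

The event that $\hat v$ is within $\varepsilon$ of the first value function therefore has probabilities that differ by at least $4/5$ under the two members. By (17), $\mathbb E_PN_{ia}\ge1$ for every pair $(i,a)$. Summing gives $n\ge|\mathbb A|D\ge|\mathbb A|(10^{-5}/\varepsilon)^p$.

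Use the first family when $p\le4$ and the second when $p>4$. ∎
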